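# Monte Carlo Natural Policy Gradient Is Minimax Optimal for Entropy-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient (PG) methods with entropy regularization learn from sampled returns of the current policy. Their known guarantees rely on a simulator or on coverage assumptions, or are far from the statistical limit. We show that such a method can be minimax optimal. The algorithm is soft-max natural PG with a constant step size and Monte Carlo returns. It has no model, no critic and no replay buffer. The return is modified in two ways: it is discounted at rarely visited state-action pairs, and it is credited with the KL divergence by which the policy has just moved. In every episodic MDP with $S$ states, $A$ actions and horizon $H$, and for every temperature $\lambda\in(0,1]$, the policy used for the $k$-th trajectory has expected regularized sub-optimality $\widetilde{\mathcal O}(SAH^3/(\lambda k))$. There is no burn-in and no assumption on the initial distribution. A lower bound shows that, for $\epsilon\lesssim\lambda$, no algorithm improves the sample complexity $\widetilde{\mathcal O}(SAH^3/(\lambda\epsilon))$ by more than logarithmic factors. The same method solves the unregularized problem with $\widetilde{\mathcal O}(SAH^4/\epsilon^2)$ trajectories.

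**Index Terms.** Reinforcement learning, policy gradient, entropy regularization, sample complexity.

## I. Introduction

Entropy regularization was introduced in [2] to keep REINFORCE [3] from committing to an action too early. Its trajectory-level form [4] is now a standard objective in reinforcement learning (RL). Much of the appeal of the resulting PG methods lies in how little they need. They run the current policy, average the observed returns, move the logits and discard the data.

With exact gradients, these methods converge linearly [5]–[7]. With sampled gradients much less is known. Ding, Zhang, Lee and Lavaei [1] proved a sample complexity of $\widetilde{\mathcal O}(\epsilon^{-2})$ for entropy-regularized soft-max PG. Their result needs an initial distribution with full support, and its constants are exponential in the problem parameters. They close by asking how the sample complexity depends on the size of the state space and whether their bound can be improved. The most sample-efficient RL algorithms, by contrast, fit a model or a bootstrapped value function to past data. This leaves a basic question. Can a PG method that uses only Monte Carlo returns of its current policy be as sample-efficient as any RL algorithm?

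We show that for the entropy-regularized objective it can. The contributions are as follows.

- We propose a shaped Monte Carlo return for soft-max natural PG. It is computed in one backward pass along a trajectory, and the whole algorithm stores $\mathcal O(SAH)$ numbers.
- We prove that every iterate has expected sub-optimality $\widetilde{\mathcal O}(SAH^3/(\lambda k))$, where $k$ counts trajectories. No distribution mismatch coefficient or minimal action probability appears. The expected regret is $\widetilde{\mathcal O}(SAH^3/\lambda)$.
- We prove a lower bound for all algorithms which matches this rate in $S$, $A$, $H$, $\lambda$ and $\epsilon$ whenever $\epsilon\lesssim\lambda$.

### A. Related work

Vanilla soft-max PG can take exponential time even with exact gradients [8]. The explicit stochastic bounds in [9] are still exponential for soft-max policies with entropy regularization. For regularized natural PG, Lan [7] obtains the rate $1/\epsilon$ when exploration is supplied by a simulator or by assumptions on the Markov chain.

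Monte Carlo PG methods that explore by themselves were given in [10], [11]. They keep a collection of past policies and need order $\epsilon^{-3}$ samples or more for the unregularized problem. Optimistic natural PG [12] also has rate $\epsilon^{-3}$. The policy optimization methods [13]–[15] reach $\epsilon^{-2}$, but they use a model estimated from all past data.

For regularized objectives, the model-based method of [16] needs $\widetilde{\mathcal O}(S^2AH^5/(\lambda\epsilon))$ trajectories. The value-based method of [17] has logarithmic regret, with a coefficient that is quadratic in $SA$ in the tabular case. Theorem 1 improves on both. Sharp rates are known for bandits [18], and for a plug-in model when every state-action pair can be sampled directly [19]. Without regularization, the minimax sample complexity is $\widetilde\Theta(SAH^3/\epsilon^2)$ [20].

Several ideas below are borrowed. Using a bonus to move the stability term of mirror descent from the comparator's state distribution to the learner's is due to Luo, Wei and Lee [15], who propagate the bonus through a model. Our KL bonus is a delayed form of the log-partition term that mirror descent on occupancy measures passes to earlier states [21], [22]. Our discount is related to R-max [23] and to implicit exploration [24]. We also use the total-variance argument of [25] and the last-iterate argument of [26]. The new point is that both corrections can be carried by sampled returns alone, at a step size large enough to lose no factor of $H$.

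### B. Notation

The letter $C$ denotes universal constants that may change from line to line. The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors, and $n\vee1=\max(n,1)$. We use two standard facts.

*Bernstein's inequality.* Consider $n$ i.i.d. variables with $|X|\le L$ and $\mathbb EX^2\le\sigma^2$. With probability at least $1-2e^{-\Lambda}$, their average is within $\sqrt{2\sigma^2\Lambda/n}+L\Lambda/n$ of $\mathbb EX$.

*The Donsker–Varadhan inequality.* For any laws $P,P'$ and bounded $F$, we have $\mathbb E_{P'}F\le \mathrm{KL}(P'\|P)+\log\mathbb E_Pe^F$.

## II. Preliminaries

**Markov decision processes.** We consider an episodic MDP with $S$ states, $A\ge2$ actions, horizon $H$ and an arbitrary initial distribution $\rho$. Transitions and rewards are unknown and may depend on the step. We regard the step as part of the state. Thus there are $N=SAH$ pairs $z=(s,a)$, and a trajectory $z_1,\dots,z_H$ visits each at most once. Rewards satisfy $r(z)\in[0,1]$. All functions vanish at step $H+1$. The learner can only run trajectories from $\rho$.

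**Policies.** A policy assigns an action distribution $\pi(s)$ to each state. The soft-max policy with logits $\theta$ is $\pi(a|s)\propto e^{\theta(s,a)}$.

We write $\mathbb E^\pi$, $\mathbb E^\pi_s$ and $\mathbb E^\pi_z$ for the expectation over a fresh trajectory started from $\rho$, from $s$ and from $z$. Quantities computed by the algorithm are held fixed in these expectations, and $\sum_h$ runs over the steps of that trajectory.

Let $d^\pi(s)$ and $d^\pi(z)$ be the visit probabilities from $\rho$. For a function $f$ of states or pairs, $\langle d^\pi,f\rangle=\mathbb E^\pi\sum_hf(z_h)$. The KL divergence between trajectory laws is
$$\mathcal K(\pi',\pi)=\sum_sd^{\pi'}(s)\,\mathrm{KL}(\pi'(s)\|\pi(s)).$$

**RL with entropy regularization.** For $\lambda\in(0,1]$, the objective and the sub-optimality gap are
$$V^\pi_\lambda=\mathbb E^\pi\sum_h\big[r(z_h)-\lambda\log\pi(a_h|s_h)\big],\qquad D(\pi)=\max_{\pi'}V^{\pi'}_\lambda-V^\pi_\lambda .$$
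It is convenient to work with positive costs. Put
$$c=2-r\in[1,2],\qquad R^\pi(s)=\lambda\,\mathrm{KL}(\pi(s)\|\mathrm{uniform}),\qquad B=H(2+\lambda\log A).$$
Then $J(\pi):=\langle d^\pi,c+R^\pi\rangle=B-V^\pi_\lambda$ lies in $[0,B]$. Hence $D(\pi)=J(\pi)-J(\pi^*)$, where $\pi^*$ is the optimal regularized policy.

## III. Stochastic natural PG for entropy-regularized RL

### A. Review: exact natural PG

Let $Q^\pi(z)$ be the regularized cost-to-go from $z$. The natural PG step [27], [6] is
$$\theta\leftarrow(1-\eta\lambda)\theta-\eta Q^\pi.$$
Up to a shift at each state, this is the vanilla gradient step with coordinate $z$ divided by $d^\pi(z)$. Its Monte Carlo version replaces $Q^\pi(z)$ by the average return observed after $z$.

### B. Sampling the shaped return

Given a budget of $K$ trajectories and a large universal constant $C_0$, set
$$\Lambda=C_0\log(NK),\qquad\kappa=\Lambda^5,\qquad\eta=\frac1{\kappa B},\qquad m_t=\lceil\kappa e^{\eta\lambda t/2}\rceil .$$
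Batch $t$ consists of $m_t$ trajectories of $\pi_t$. Let $n_t(z)$ be the number of them that visit $z$. Iteration $t$ uses a discount and a bonus determined by the previous iteration:
$$\beta_t(z)=e^{-x_t(z)},\qquad x_t(z)=\frac{\Lambda\kappa}{n_{t-1}(z)+\kappa},\qquad b_t(s)=\frac1\eta\mathrm{KL}(\pi_{t-1}(s)\|\pi_t(s)).\tag{1}$$
With $R_t=R^{\pi_t}$, the shaped returns along a trajectory are $G_{H+1}=0$ and
$$G_h=\beta_t(z_h)\big[c(z_h)+R_t(s_{h+1})-b_t(s_{h+1})+G_{h+1}\big].\tag{2}$$
For $\beta_t=1$ and $b_t=0$, this is the ordinary regularized return.

### C. Batched algorithm

> **Algorithm 1: Monte Carlo natural PG with shaped returns**
>
> 1. Set $\theta_0=\theta_1=0$. Draw batch $0$ and record $n_0$.
> 2. For $t=1,2,\dots$, until $K$ trajectories have been drawn:
>    - Compute $\beta_t$ and $b_t$ from (1).
>    - Draw batch $t$ from the soft-max policy $\pi_t$ with logits $\theta_t$, and compute (2) on each trajectory.
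>    - Let $\widehat Q_t(z)$ be the average of $G_h$ over the trajectories with $z_h=z$, clipped to $[-B,B]$. Let it be $0$ if there are none.
>    - Set $\theta_{t+1}=(1-\eta\lambda)\theta_t-\eta\widehat Q_t$.

Let $\mathcal F_t$ be generated by batches $0,\dots,t-1$, and let $\mathbb E^t=\mathbb E[\,\cdot\,|\mathcal F_t]$. For a pair $z$ at step $h$, write
$$d_t=d^{\pi_t},\qquad \mu_t(z)=m_td_t(z),\qquad Q_t(z)=\mathbb E_z^{\pi_t}G_h,\qquad\xi_t=\widehat Q_t-Q_t,$$
and let $W_t(s)=\langle\pi_t(s),Q_t(s,\cdot)\rangle$.

The update is $\pi_{t+1}\propto\pi_te^{-\eta g_t}$ with $g_t=\widehat Q_t+\lambda\log\pi_t$. Let $\bar g_t(s,\cdot)$ be $g_t(s,\cdot)$ centered under $\pi_t(s)$, and let $v_t(s)$ be its variance. By induction $|\lambda\theta_t|\le B$, so $|\bar g_t|\le4B$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_{a\sim\pi_t(s)}\,e^{\vartheta\bar g_t(s,a)}\le e^{\vartheta^2v_t(s)}\qquad\text{for }|\vartheta|\le 1/(4B).\tag{3}$$
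The logarithm of the normalizer of $\pi_te^{-\eta\bar g_t}$ equals $\mathrm{KL}(\pi_t(s)\|\pi_{t+1}(s))$. Therefore
$$\log\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}=-\eta\bar g_t(s,a)-\eta b_{t+1}(s),\qquad0\le b_{t+1}\le\eta v_t\le B.\tag{4}$$

## IV. Distribution mismatch

We first give an exact identity that explains the two modifications. Let $\Gamma^t_{h,j}=\prod_{i=h+1}^j\beta_t(z_i)$. For $z$ at step $h$, define
$$y^c_t(z)=\mathbb E_z^{\pi_t}\sum_{j\ge h}\Gamma^t_{h,j}\big[c(z_j)+R_t(s_{j+1})\big],\qquad y^b_t(z)=\mathbb E_z^{\pi_t}\sum_{j\ge h}\Gamma^t_{h,j}\,b_t(s_{j+1}).$$
Then $Q_t=\beta_t(y_t^c-y_t^b)$. The cost and the bonus that the discount at $z$ removes are
$$p_t=(1-\beta_t)y_t^c\ge0,\qquad u_t=(1-\beta_t)y_t^b\ge0.$$

**Lemma 1.** For every policy $\pi'$, with $d'=d^{\pi'}$,
$$\begin{aligned}J(\pi_t)-J(\pi')={}&\frac{1-\eta\lambda}{\eta}\mathcal K(\pi',\pi_t)-\frac1\eta\mathcal K(\pi',\pi_{t+1})+\langle d',b_{t+1}\rangle\\&+\langle d_t-d',\,b_t+p_t-u_t\rangle-\sum_sd'(s)\langle\pi_t(s)-\pi'(s),\xi_t(s,\cdot)\rangle .\end{aligned}\tag{5}$$

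*Proof.* Put $V=W_t+R_t-b_t$. By (2),
$$Q_t(z)=c(z)+\mathbb E_zV(s_{h+1})-p_t(z)+u_t(z).$$
Telescoping $V$ along a trajectory of $\pi'$ gives
$$\mathbb E_{s\sim\rho}V(s)-J(\pi')=\sum_sd'(s)\big[\langle\pi_t-\pi',Q_t\rangle+R_t-R^{\pi'}\big](s)-\langle d',b_t+p_t-u_t\rangle .$$
For $\pi'=\pi_t$ the bracket vanishes. Subtracting that case gives $J(\pi_t)-J(\pi')$ on the left. At each state,
$$R_t-R^{\pi'}=\lambda\langle\pi_t-\pi',\log\pi_t\rangle-\lambda\mathrm{KL}(\pi'\|\pi_t),$$
so the bracket equals $\langle\pi_t-\pi',g_t-\xi_t\rangle-\lambda\mathrm{KL}(\pi'\|\pi_t)$. Finally, averaging (4) under $\pi'(s)$ gives
$$\eta\langle\pi_t-\pi',g_t\rangle=\mathrm{KL}(\pi'\|\pi_t)-\mathrm{KL}(\pi'\|\pi_{t+1})+\eta b_{t+1}.\qquad\blacksquare$$

The term $\langle d',b_{t+1}\rangle$ is the size of the step, measured along the comparator's trajectories. The learner controls this size only along its own trajectories, and the ratio $d'/d_t$ can be exponentially large. The bonus makes this term telescope, leaving $\langle d_t,b_t\rangle$ in its place.

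The discount deals with pairs that the batch misses. Their shaped value is nearly zero, so the estimate $0$ is nearly correct. The term $-\langle d',p_t\rangle$ that the discount creates has a favorable sign. The term $\langle d',u_t\rangle$ does not, and we will show that it is dominated by the first.

## V. Main result

**Theorem 1.** There are universal constants $C_0$ and $C$ with the following property. Consider any MDP as in Section II, any $\lambda\in(0,1]$ and any $K\ge1$. Let $\pi^{(k)}$ be the policy with which Algorithm 1 draws its $k$-th trajectory. Then, for every $k\le K$,
$$\mathbb E\,D(\pi^{(k)})\le C\Lambda^{12}\,\frac{NB^2}{\lambda k}=\widetilde{\mathcal O}\Big(\frac{SAH^3}{\lambda k}\Big).$$

**Theorem 2.** There is a universal $c_0>0$ with the following property. Let $S\ge4$, $A\ge2$, $H\ge3$, $\lambda\in(0,1]$ and $K\ge SAH^3/\lambda^2$. For every algorithm that draws $K$ trajectories adaptively and outputs a policy $\hat\pi$, there is an MDP on which
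$$\mathbb E\,D(\hat\pi)\ge c_0\,\frac{SAH^3}{\lambda K}.$$

For $\epsilon<c_0\lambda/2$, the minimax number of trajectories needed for expected gap $\epsilon$ is therefore $\widetilde\Theta(SAH^3/(\lambda\epsilon))$. The last iterate of Algorithm 1 attains it.

**Corollary 1.**

(a) The expected regret $\mathbb E\sum_{k\le K}D(\pi^{(k)})$ is $\widetilde{\mathcal O}(SAH^3/\lambda)$. This is optimal up to logarithms under the conditions of Theorem 2.

(b) For $\epsilon\le H$ and $\lambda=\epsilon/(2H\log A)$, the last iterate has expected unregularized gap at most $\epsilon$ after $\widetilde{\mathcal O}(SAH^4/\epsilon^2)$ trajectories.

(c) Consider the $\gamma$-discounted problem of [1], with rewards in $[0,1]$ and any initial distribution. For $\lambda,\epsilon\in(0,1]$, a time-dependent policy with expected regularized gap at most $\epsilon$ is obtained from $\widetilde{\mathcal O}(SA/((1-\gamma)^3\lambda\epsilon))$ trajectories.

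### A. Discussion

The optimal complexity splits into two factors. The iterates converge linearly in $\widetilde{\mathcal O}(H/\lambda)$ steps, and a batch of $\widetilde{\mathcal O}(SAH^2/\epsilon)$ trajectories keeps the noise at level $\epsilon$. A step size of order $1/H$ is essential in this count, because the price of exploration is paid once per batch.

The result has limits. It concerns natural PG with shaped returns, not the vanilla update of [1]. The guarantee is in expectation, and the large power of $\Lambda$ has not been optimized. Part (b) of the corollary is a factor $H$ above the unregularized minimax rate, and part (c) is not claimed to be optimal.

Section VI shows that the trajectory law changes slowly from every starting state, including states that are almost never visited. Section VII turns (5) into a one-step inequality, and Section VIII proves Theorem 1. Theorem 2 and Corollary 1 are proved in the appendices.

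**Conventions for the proof.** We analyze only batches completed within the budget, so $t\le K$ and $m_t\le K$. Put $\zeta=\Lambda^{-2}$. The symbol $\mathfrak o$ denotes a deterministic quantity at most $C(NK\Lambda)^Ce^{-\Lambda/4}$, with $C$ independent of $C_0$. We take $C_0$ so large that $\Lambda$ exceeds every constant needed below and each of the finitely many terms $\mathfrak o$ is at most $\zeta/(10K)$.

By (4) and $|\theta_t|\le t$, all returns, bonuses and KL divergences to the iterates are deterministically bounded by a polynomial in $N,K,\Lambda$. Removing an event of probability $\mathfrak o$ therefore changes their expectations by $\mathfrak o$.

## VI. Slow variation of the trajectory law

Call iteration $t$ *regular* if, for all $s$ and $z$,
$$\mathbb E_s^{\pi_t}\sum_hb_t(s_h)\le2\zeta B,\qquad\Big|\log\frac{n_{t-1}(z)+\kappa}{\mu_t(z)+\kappa}\Big|\le4\zeta .\tag{6}$$
The second condition implies
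$$\frac12\cdot\frac{\Lambda\kappa}{\mu_t+\kappa}\le x_t\le2\cdot\frac{\Lambda\kappa}{\mu_t+\kappa}.\tag{7}$$
Call two policies $\pi,\pi'$ *close* if, for every $s$ and every $[0,1]$-valued function $F$ of the trajectory,
$$\mathbb E_s^{\pi'}F\le e^\zeta\,\mathbb E_s^\pi F+4e^{-\Lambda/2},$$
and the same holds with $\pi$ and $\pi'$ exchanged.

**Lemma 2.** There are decreasing events $\mathcal G_t\in\mathcal F_t$ with $\mathbb P(\mathcal G_t^c)\le\mathfrak o$ such that:

1. On $\mathcal G_t$, iteration $t$ is regular and $\mathbb P(\mathcal G_{t+1}^c|\mathcal F_t)\le\mathfrak o$.
2. On $\mathcal G_{t+1}$, the policies $\pi_t$ and $\pi_{t+1}$ are close, and $|\log(x_{t+1}/x_t)|\le6\zeta$.

### A. Helpful lemmas

The first lemma is the discrete form of Khasminskii's lemma [28].

**Lemma 3.** Let $U=\sum_hf(s_h)$ with $f\ge0$, and suppose that $\mathbb E_s^\pi U\le L$ for all $s$. Then
$$\mathbb E_s^\pi e^{U/(2L)}\le1+\mathbb E_s^\pi U/L\le2 .$$

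*Proof.* We have $U^j\le j!\sum_{h_1\le\dots\le h_j}f(s_{h_1})\cdots f(s_{h_j})$. Summing out $h_j,\dots,h_2$ with the Markov property gives $\mathbb E_s^\pi U^j\le j!\,L^{j-1}\mathbb E_s^\pi U$. Now sum the exponential series. $\blacksquare$

**Lemma 4.** Suppose that
$$\mathbb E_s^{\pi_t}\sum_hv_t(s_h)\le\Lambda^3B^2\qquad\text{for all }s.\tag{8}$$
Then $\pi_t$ and $\pi_{t+1}$ are close, and the first condition of (6) holds at iteration $t+1$.

*Proof.* Fix a starting state and take expectations under $\pi_t$. Let $U=\sum_hv_t(s_h)$ and $M=\sum_h\bar g_t(z_h)$. By (4), the log-likelihood ratio $\ell$ of $\pi_{t+1}$ to $\pi_t$ satisfies
$$-\eta M-\eta^2U\le\ell\le-\eta M.$$
Lemma 3 and (3) give
$$\mathbb E\,e^{U/(2\Lambda^3B^2)}\le2,\qquad\mathbb E\,e^{\vartheta M-\vartheta^2U}\le1\quad\text{for }|\vartheta|\le1/(4B).$$
Apply Markov's inequality, with $\vartheta=\pm\Lambda^{-3/2}/B$. Outside an event $\mathcal B$ of probability at most $4e^{-\Lambda}$, we have $U\le2\Lambda^4B^2$ and $|M|\le3\Lambda^{5/2}B$. There $|\ell|\le3\Lambda^{-5/2}+2\Lambda^{-6}\le\zeta$.

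By Cauchy–Schwarz,
$$\mathbb E\,e^{2\ell}\le\big(\mathbb E\,e^{-4\eta M-16\eta^2U}\big)^{1/2}\big(\mathbb E\,e^{16\eta^2U}\big)^{1/2}\le\sqrt2 .$$
So $\mathcal B$ has probability $\mathbb E[e^\ell\mathbf 1_{\mathcal B}]\le4e^{-\Lambda/2}$ under $\pi_{t+1}$. This proves closeness. Closeness, (4) and (8) then give
$$\mathbb E_s^{\pi_{t+1}}\sum_hb_{t+1}(s_h)\le e^\zeta\eta\Lambda^3B^2+\mathfrak o\le2\zeta B.\qquad\blacksquare$$

It remains to establish (8). For the rest of this subsection we drop the index $t$ and the superscript $\pi_t$.

Under $a\sim\pi(s)$, the variable $-\log\pi(a|s)$ exceeds $\log A+y$ with probability at most $e^{-y}$. Its variance is thus at most $(\log A+2)^2$. Since $\lambda\le1$, we have $\lambda^2(\log A+2)^2\le\Lambda B/H$. Let $\sigma^2(s)$ be the variance of $Q(s,\cdot)$ under $\pi(s)$. Then
$$v(s)\le3\sigma^2(s)+3\langle\pi(s),\xi(s,\cdot)^2\rangle+3\Lambda B/H.\tag{9}$$

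Along a trajectory, define
$$f_h=c(z_h)+R(s_{h+1})+b(s_{h+1})\ge1,\qquad\bar G_h=\beta(z_h)(f_h+\bar G_{h+1}),\qquad\Sigma=\sum_hf_h .$$
Then $|G_h|\le\bar G_h\le\Sigma$. Since $x\le1/\beta-1$, we have $x(z_h)\bar G_h\le f_h+\bar G_{h+1}-\bar G_h$. Hence, on every trajectory,
$$\sum_hx(z_h)\bar G_h\le\Sigma .\tag{10}$$
This inequality keeps the noise from growing with the number of poorly sampled pairs on a trajectory.

**Lemma 5.** Suppose that the iteration is regular.

(a) From any start, $\mathbb E\Sigma\le2B$. With probability at least $1-\mathfrak o$, the total bonus of the trajectory is at most $B$, and then $\Sigma\le2B$. Also $|Q|\le|y^c-y^b|\le B$.

(b) For $z$ at step $h$, $|\mathbb E^t\xi(z)|\le\mathfrak o$ and $\mathbb E^t\xi(z)^2\le x(z)\,\mathbb E_z\bar G_h^2$.

(c) For $s$ at step $h$, $\sigma^2(s)\le\mathbb E_s\big[\beta(z_h)\big(W(s_{h+1})^2+2Bf_h\big)\big]-W(s)^2$.

*Proof.* (a) The terms $c+R$ sum to at most $B$. By (6) and Lemma 3, the total bonus has mean at most $2\zeta B$ and exceeds $B$ with probability at most $2e^{-\Lambda^2/4}$. Both $y^c$ and $y^b$ lie in $[0,B]$.

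(b) Given which trajectories visit $z$, their returns from $z$ are i.i.d. with mean $Q(z)$. By (a), clipping occurs with probability at most $\mathfrak o$. Hence
$$|\mathbb E^t\xi(z)|\le\mathbb P(n(z)=0\,|\,\mathcal F_t)\,|Q(z)|+\mathfrak o\le Be^{-\mu(z)-x(z)}+\mathfrak o .$$
By (7), $x\ge\frac\Lambda4\min(1,\kappa/\mu)$. So $\mu+x\ge\Lambda/4$, which proves the first claim.

Clipping cannot increase $|\xi|$, and $\xi^2=Q^2\le\mathbb E_zG_h^2$ when $n=0$. Thus
$$\mathbb E^t\xi(z)^2\le\mathbb E_zG_h^2\cdot\mathbb E^t\frac1{n(z)\vee1}.$$
For a binomial count, the last factor is at most $\min(1,2/\mu)\le x$.

(c) Let $y=y^c(z)-y^b(z)$ and $w=\mathbb E_zW(s_{h+1})$. Both lie in $[-B,B]$, and $|y-w|\le\mathbb E_zf_h$. Hence
$$Q(z)^2\le\beta(z)y^2\le\beta(z)\,\mathbb E_z\big[W(s_{h+1})^2+2Bf_h\big].$$
Average over $a\sim\pi(s)$ and subtract $W(s)^2$. $\blacksquare$

**Lemma 6.** With conditional probability at least $1-\mathfrak o$ given $\mathcal F_t$,
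$$\Big|\log\frac{n_t(z)+\kappa}{\mu_t(z)+\kappa}\Big|\le2\zeta\qquad\text{for all }z.\tag{11}$$
If iteration $t$ is regular, (8) also holds with conditional probability at least $1-\mathfrak o$.

*Proof.* Each event below fails with probability at most $\mathfrak o$, after a union bound over states and pairs.

*Step 1: counts.* Bernstein's inequality gives $|n-\mu|\le\sqrt{2\Lambda\mu}+\Lambda\le\zeta(\mu+\kappa)$, which proves (11). It also gives $n\ge\mu/2-2\Lambda$. From now on assume regularity. Using (7) and (11), we obtain
$$\frac1{n\vee1}\le\frac{7\Lambda}{\mu+1},\qquad\frac\Lambda{n\vee1}\le\frac{2\Lambda\kappa}{n+\kappa}\le Cx.\tag{12}$$

*Step 2: one pair.* Let $q(z)=\mathbb E_z\bar G_h$. Let $\hat q(z)$ be the batch average of $\bar G_h$ at $z$, or $0$ if $n(z)=0$. By Lemma 5(a), we may assume that every trajectory in the batch has $\Sigma\le2B$. On the batch, $G_h$ then agrees with
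$$G_h'=G_h\mathbf 1\Big\{\sum_{j\ge h}f_j\le2B\Big\}.$$
We have $|G_h'|\le2B$, $\mathbb E_zG_h'^2\le2Bq$ and $|\mathbb E_zG_h'-Q|\le\mathfrak o$.

For $n\ge1$, let $\Delta$ be the absolute error of the batch average of $G'_h$. Bernstein's inequality gives $\Delta\le4\sqrt{Bq\Lambda/n}$ or $\Delta\le4B\Lambda/n$. Also $\Delta\le q+\hat q$. In both cases $\Delta^2\le16B\Lambda(q+\hat q)/n$. For $n=0$, we have $\xi^2=Q^2\le Bq$. By (12),
$$\xi^2\le CB\,x\,(q+\hat q)+\mathfrak o.\tag{13}$$

*Step 3: summing over pairs.* Fix $s$, and let $d_s(z)\le1$ be the probability of visiting $z$ from $s$. By (10),
$$\sum_zd_s(z)x(z)q(z)\le\mathbb E_s\Sigma\le2B.$$
Index the trajectories of the batch by $i$, and consider
$$Z=\sum_i\mathbf 1\{\Sigma^i\le2B\}\sum_h\frac{d_s(z_h^i)}{\mu(z_h^i)+1}\,x(z_h^i)\bar G_h^i .$$
By (10), the summands are independent and lie in $[0,2B]$. The previous display gives $\mathbb E^tZ\le2B$. Hence $\mathbb E^te^{Z/(2B)}\le e^2$, and $Z\le2B(\Lambda+2)$ except with probability $e^{-\Lambda}$. By (12),
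$$\sum_zd_s(z)x(z)\hat q(z)\le7\Lambda Z\le C\Lambda^2B.$$
Thus (13) gives $\mathbb E_s\sum_h\xi(z_h)^2\le C\Lambda^2B^2$.

Finally, replace $\beta$ by $1$ in Lemma 5(c) and telescope. This gives $\mathbb E_s\sum_h\sigma^2(s_h)\le2B\,\mathbb E_s\Sigma\le4B^2$. Summing (9) along the trajectory proves (8). $\blacksquare$

### B. Proof of Lemma 2

Let $\mathcal G_1$ be the event (11) for batch $0$. Let $\mathcal G_{t+1}$ be the intersection of $\mathcal G_t$ with (8) and (11) for batch $t$.

On $\mathcal G_{t+1}$, Lemma 4 gives closeness and the first condition of (6) at $t+1$. For $t=0$ both are trivial, since $\pi_0=\pi_1$. We have $1\le m_{t+1}/m_t\le e^\zeta$. Closeness, applied to the indicator of visiting $z$, therefore gives
$$\Big|\log\frac{\mu_{t+1}(z)+\kappa}{\mu_t(z)+\kappa}\Big|\le2\zeta ,$$
where the additive error is absorbed by $\kappa$. Together with (11), this is the second condition of (6) at $t+1$.

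So iteration $t$ is regular on $\mathcal G_t$ for every $t$. Lemma 6 and a union bound over $t$ give the probability statements. Combining (11) with (6) at iteration $t$ gives $|\log(x_{t+1}/x_t)|\le6\zeta$. $\blacksquare$

## VII. One-step progress against an arbitrary policy

Define
$$\alpha_t=\langle d_t,b_t\rangle,\qquad Y_t=\mathbb E\big[D(\pi_t)+\tfrac12\alpha_t\big],\qquad\delta_t=4\Lambda NB\,e^{-\eta\lambda t/2}.$$
On $\mathcal G_t$, the bounds (7), $1-\beta_t\le x_t$ and $y^c_t+y^b_t\le2B$ give
$$\langle d_t,x_t\rangle\le\frac{2\Lambda\kappa N}{m_t}\le\frac{\delta_t}{2B},\qquad\langle d_t,p_t+u_t\rangle\le\delta_t.\tag{14}$$

**Lemma 7.** Let $\tau\ge1$, and let $\pi'$ be an $\mathcal F_\tau$-measurable policy. There are numbers $\Psi_t\ge0$ such that, for $t\ge\tau$,
$$Y_t-\mathbb ED(\pi')\le(1-\eta\lambda)\Psi_t-\Psi_{t+1}+4(Y_t-Y_{t+1})+6\delta_t.\tag{15}$$
If $\tau=1$, then $\Psi_1\le B/(\eta\lambda)$. If $\pi'=\pi_\tau$, then $\Psi_\tau\le\mathbb E\alpha_\tau+2\delta_\tau$.

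### A. Helpful lemmas

We first control the unfavorable term $u_t$ in (5).

**Lemma 8.** On $\mathcal G_t$, for every $z$,
$$\mathbb E^tu_{t+1}(z)\le\tfrac14\big(p_t(z)+u_t(z)\big)+\mathfrak o.$$

*Proof.* On $\mathcal G_{t+1}$ we have $(1-6\zeta)x_t\le x_{t+1}\le2x_t$. Therefore $1-\beta_{t+1}\le2(1-\beta_t)$. Treating the cases $\Gamma^t_{h,j}\ge e^{-\Lambda}$ and $\Gamma^t_{h,j}<e^{-\Lambda}$ separately, we also get
$$\Gamma^{t+1}_{h,j}\le(\Gamma^t_{h,j})^{1-6\zeta}\le2\Gamma^t_{h,j}+e^{-\Lambda/2}.$$
Closeness and (4) now give, on $\mathcal G_{t+1}$,
$$u_{t+1}(z)\le8\eta\,(1-\beta_t(z))\,\mathbb E_z^{\pi_t}\sum_{j\ge h}\Gamma^t_{h,j}v_t(s_{j+1})+\mathfrak o.\tag{16}$$
The right side is nonnegative and depends on batch $t$ only through $v_t$. So it bounds $\mathbb E^tu_{t+1}(z)$ once $v_t$ is replaced by $\mathbb E^tv_t$.

Drop the index $t$, and put
$$\bar y=y^c(z)+y^b(z)=\mathbb E_z\sum_{j\ge h}\Gamma_{h,j}f_j\ \ge\ \mathbb E_z\bar G_{h+1}.$$
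We bound the contributions of the three terms of (9).

- Multiply Lemma 5(c) at $s_{j+1}$ by $\Gamma_{h,j}$. The terms $W^2$ telescope, and $\mathbb E_z\sum_j\Gamma_{h,j}\sigma^2(s_{j+1})\le2B\bar y$.
- By Lemma 5(b), the inequality $\Gamma_{h,j}\bar G_{j+1}\le\bar G_{h+1}$, and (10), the noise contributes at most
$$\mathbb E_z\sum_j\Gamma_{h,j}\,x(z_{j+1})\bar G_{j+1}^2\le\mathbb E_z[\bar G_{h+1}\Sigma]\le2B\bar y+\mathfrak o.$$
- Since $f_j\ge1$, the term $\Lambda B/H$ contributes at most $\Lambda B\bar y$.

Since $(1-\beta(z))\bar y=p(z)+u(z)$, we obtain
$$\mathbb E^tu_{t+1}\le24\eta B(4+\Lambda)(p_t+u_t)+\mathfrak o.$$
The claim follows from $\eta B=\Lambda^{-5}$. $\blacksquare$

The next lemma shows that the bonus collected by the learner is paid for by its own improvement.

**Lemma 9.** We have $\frac12\mathbb E\alpha_{t+1}\le Y_t-Y_{t+1}+\delta_t$.

*Proof.* Apply (5) with $\pi'=\pi_{t+1}$, and work on $\mathcal G_{t+1}$. Closeness gives $|d_{t+1}-d_t|\le2\zeta d_t+\mathfrak o$. By (14),
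$$\langle d_{t+1}-d_t,\,b_t+p_t-u_t\rangle\le2\zeta(\alpha_t+\delta_t)+\mathfrak o.$$
At each state, apply the Donsker–Varadhan inequality to $-2\eta\xi_t$, centered under $\pi_t$. Since $|\xi_t|\le2B$, the bound $e^y\le1+y+y^2$ applies and gives
$$\langle\pi_t-\pi_{t+1},\xi_t\rangle\le\frac1{2\eta}\mathrm{KL}(\pi_{t+1}\|\pi_t)+2\eta\langle\pi_t,\xi_t^2\rangle .$$
The KL term is absorbed by the first term of (5). Therefore
$$\alpha_{t+1}\le J(\pi_t)-J(\pi_{t+1})+2\zeta(\alpha_t+\delta_t)+4\eta\langle d_t,\xi_t^2\rangle+\mathfrak o.$$
On $\mathcal G_t$, Lemma 5 and (14) give
$$4\eta\,\mathbb E^t\langle d_t,\xi_t^2\rangle\le20\eta B^2\langle d_t,x_t\rangle\le10\delta_t/\kappa.$$
Since $\delta_t\ge1/K$, the terms $\mathfrak o$ can be absorbed, and
$$\mathbb E\alpha_{t+1}\le\mathbb E[D(\pi_t)-D(\pi_{t+1})]+\tfrac12\mathbb E\alpha_t+\delta_t.$$
This is the claim. $\blacksquare$

### B. Proof of Lemma 7

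Define
$$\Phi_t=\frac1\eta\mathcal K(\pi',\pi_t)+\langle d',2u_t-b_t\rangle+2\alpha_t,\qquad\Psi_t=\mathbb E[\Phi_t\mathbf 1_{\mathcal G_t}].$$
On $\mathcal G_t$, apply the Donsker–Varadhan inequality to trajectory laws, and then Lemma 3 with $L=1/(2\eta)$:
$$\langle d',b_t\rangle-\frac1\eta\mathcal K(\pi',\pi_t)\le\frac1\eta\log\mathbb E^{\pi_t}e^{\eta\sum_hb_t(s_h)}\le2\alpha_t .$$
Hence $\Psi_t\ge0$. For $\tau=1$, we have $b_1=0$, $u_1=0$ and $\mathcal K(\pi',\pi_1)\le H\log A\le B/\lambda$. For $\pi'=\pi_\tau$, the bound on $\Psi_\tau$ follows from (14).

Now take $\mathbb E^t$ in (5) on $\mathcal G_t$. The last term of (5) contributes $\mathfrak o$ by Lemma 5(b). By (14), $\langle d_t,b_t+p_t-u_t\rangle\le\alpha_t+\delta_t$. Lemma 8 and $\eta\lambda\le1/4$ give
$$u_t-p_t\le2(1-\eta\lambda)u_t-2\,\mathbb E^tu_{t+1}+\mathfrak o.$$
Also $-b_t\le-(1-\eta\lambda)b_t$. Collecting terms,
$$J(\pi_t)-J(\pi')+\tfrac12\alpha_t\le(1-\eta\lambda)\Phi_t-\mathbb E^t\Phi_{t+1}+2\,\mathbb E^t\alpha_{t+1}+\delta_t+\mathfrak o.$$
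Take expectations, inserting or removing the indicators of $\mathcal G_t$ and $\mathcal G_{t+1}$ at a cost $\mathfrak o\le\delta_t$. Bounding $2\,\mathbb E\alpha_{t+1}$ by Lemma 9 proves (15). $\blacksquare$

## VIII. Proof of Theorem 1

Fix a completed batch $T\ge1$. We first compare $Y_{T+1}$ with each earlier $Y_\tau$, following [26], and then bound a weighted average of the $Y_\tau$.

Let $1\le\tau\le T$ and $l=T-\tau+1$. We claim that
$$\sum_{t=\tau}^T(Y_t-Y_\tau)+4(Y_{T+1}-Y_\tau)\le8l\,\delta_\tau.\tag{17}$$
For $l=1$, this follows from Lemma 9. For $l\ge2$, sum (15) over $t=\tau,\dots,T$ with $\pi'=\pi_\tau$. Since $\mathbb ED(\pi_\tau)=Y_\tau-\frac12\mathbb E\alpha_\tau$, the left side contains $\frac l2\mathbb E\alpha_\tau$. This covers the term $\mathbb E\alpha_\tau$ in the bound on $\Psi_\tau$. Then (17) follows because $\delta_t$ is decreasing.

Put
$$M_\tau=\frac{\sum_{t=\tau}^TY_t+4Y_{T+1}}{l+4},\qquad M_{T+1}=Y_{T+1}.$$
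By (17), $(l+3)(M_{\tau+1}-M_\tau)=M_\tau-Y_\tau\le8\delta_\tau$. Summing these increments gives
$$Y_{T+1}\le Y_\tau+8\delta_\tau\Big(1+\sum_{j=1}^T\frac1{j+3}\Big)\le Y_\tau+\Lambda\delta_\tau.\tag{18}$$

Next use (15) with $\pi'=\pi^*$ and $\tau=1$. Let $Z_t=\Psi_t+4Y_t\ge0$. Since $\eta\lambda\le1/8$,
$$Z_{t+1}\le(1-\eta\lambda)Z_t-\tfrac12Y_t+6\delta_t,\qquad Z_1\le\frac{2B}{\eta\lambda}.$$
Unroll this recursion with the weights $w_t=(1-\eta\lambda)^{T-t}$, and then use (18):
$$Y_{T+1}\sum_{t=1}^Tw_t\le2w_0Z_1+(12+\Lambda)\sum_{t=1}^Tw_t\delta_t.$$
Here $w_0Z_1\le\delta_T/(\eta\lambda)$ and $\sum_tw_t\delta_t\le4\delta_T/(\eta\lambda)$. If $T\ge1/(\eta\lambda)$, then $\sum_tw_t\ge1/(2\eta\lambda)$, and so $Y_{T+1}\le C\Lambda\delta_T$. The earlier iterates satisfy $D(\pi_t)\le B\le\delta_t$. Thus every policy used by the algorithm satisfies
$$\mathbb ED(\pi_t)\le C\Lambda\delta_t .$$

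If trajectory $k$ belongs to batch $t$, then
$$k\le\sum_{j=0}^tm_j\le\frac{8\kappa}{\eta\lambda}e^{\eta\lambda t/2}.$$
Hence $\delta_t\le32\Lambda^{11}NB^2/(\lambda k)$, which proves the theorem. $\blacksquare$

## IX. Conclusion

We have shown that a soft-max natural PG method driven by on-policy Monte Carlo returns attains the minimax sample complexity of episodic entropy-regularized RL for $\epsilon\lesssim\lambda$. It does so at its last iterate and from any initial distribution. In this regime, models, critics and replay cannot improve the worst-case rate by more than logarithmic factors. Two questions remain. One is whether a PG method of this kind can remove the extra factor $H$ as $\lambda\to0$. The other is whether an every-visit estimator gives the optimal rate with stationary policies in discounted MDPs.

## Appendix A. Proof of Theorem 2

The proof applies Assouad's method to a waiting-state construction in the style of [29].

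*Step 1: the instances.* Let $n=S-3$, $H'=\lfloor H/3\rfloor$, $A'=\lfloor A/2\rfloor$ and $M=nH'A'$. There is a waiting state, a good and a bad absorbing state, and $n$ decision states.

A trajectory starts in the waiting state. Whatever its actions, it leaves so as to arrive at a uniformly random decision state at a uniformly random step in $\{2,\dots,H'+1\}$. It then moves to one of the absorbing states. The reward is $1$ in the good state during the last $H'$ steps, and $0$ otherwise.

At each of the $nH'$ step-indexed decision states, form $A'$ disjoint couples of actions. Give each of the $M$ couples a sign $\nu_j\in\{\pm1\}$. The two actions of couple $j$ lead to the good state with probabilities $\frac12+\nu_j\varsigma$ and $\frac12-\nu_j\varsigma$. A leftover action does so with probability $\frac12$. Set
$$\varsigma^2=\frac M{32K},\qquad y=\frac{H'\varsigma}\lambda .$$
The assumption on $K$ gives $\varsigma\le1/4$ and $y\le1$.

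*Step 2: reduction to testing.* The optimal soft values satisfy $\lambda\log\pi^*(a|s)=r(s,a)+\mathbb E_{(s,a)}V^*(s_{h+1})-V^*(s)$. Telescoping gives $D(\pi)=\lambda\mathcal K(\pi,\pi^*)$.

The first action of couple $j$ has optimal probability $e^{\nu_jy}/Z$, where $Z\le2A$ does not depend on $\nu$. The two possible square roots of this probability differ by at least $y/\sqrt{2A}$. Let $\hat\nu_j$ be the sign whose square root is nearer to the square root of the corresponding probability under $\hat\pi$. Since $\mathrm{KL}(p\|q)\ge\sum_a(\sqrt{p_a}-\sqrt{q_a})^2$,
$$D(\hat\pi)\ge\frac\lambda{nH'}\cdot\frac{y^2}{8A}\cdot\#\{j:\hat\nu_j\ne\nu_j\}.$$

*Step 3: the testing error.* Let $n_j$ count the plays of couple $j$, so that $\sum_jn_j\le K$. The KL divergence between Bernoulli laws with means $\frac12\pm\varsigma$ is at most $16\varsigma^2$. By the chain rule, flipping $\nu_j$ changes the law of the data by KL divergence at most $16\varsigma^2\,\mathbb E_\nu n_j$.

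By Pinsker's and Jensen's inequalities, the corresponding total variation distance, averaged over $\nu$ and $j$, is at most $\sqrt{8\varsigma^2K/M}=1/2$. So for uniform $\nu$, the expected number of wrong signs is at least $M/4$. Some $\nu$ therefore satisfies
$$\mathbb ED(\hat\pi)\ge\frac{\lambda y^2A'}{32A}\ge\frac{H'^2M}{3072\,\lambda K}.$$
The theorem follows from $n\ge S/4$, $H'\ge H/5$ and $A'\ge A/3$. $\blacksquare$

## Appendix B. Proof of Corollary 1

(a) Sum Theorem 1 over $k$. For the lower bound, apply Theorem 2 to a policy chosen uniformly among the $K$ policies played.

(b) The entropy term lies in $[0,\lambda H\log A]$. So the unregularized gap of $\pi$ is at most $D(\pi)+\epsilon/2$. Apply Theorem 1 with accuracy $\epsilon/2$.

(c) Up to an additive constant, the discounted objective is the expected discounted sum of $r-R^\pi$. Let
$$H=\Big\lceil\frac1{1-\gamma}\log\frac2{\epsilon(1-\gamma)}\Big\rceil .$$
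After each step, let the learner move with probability $1-\gamma$ to an artificial absorbing state with zero reward. This defines an episodic MDP with $S+1$ states.

In this MDP, the expected sum of $r-R^\pi$ is at most the $H$-step discounted sum, with equality if $\pi$ is uniform at the artificial state. Extend the output of Algorithm 1 by the uniform policy after step $H$, which adds a nonnegative amount. The steps after $H$ contribute at most $\gamma^H/(1-\gamma)\le\epsilon/2$ to the optimal discounted value. The discounted gap is thus at most the episodic gap plus $\epsilon/2$, and Theorem 1 applies. $\blacksquare$
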